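\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\eps}{\epsilon_n}

\title{\bf Gaussian Priors in an Elliptic Inverse Problem:\\ A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Recovering the diffusivity of an elliptic partial differential equation from noisy values of its solution is a basic nonlinear inverse problem. Giordano proved that, for a general class of rescaled Gaussian priors, the posterior contracts at the optimal rate in prediction risk, and that the posterior and its mean recover the diffusivity at an algebraic rate. We give a short proof of this theorem. Its main step is a bound on the moment of order $-1/2$ of the marginal likelihood, which follows from Jensen's inequality and one Gaussian integral. The proof needs no hypothesis tests or covering numbers, no Gaussian isoperimetric, correlation or small ball theorem, and no elliptic regularity beyond second order. It also gives a slightly larger exponent for the recovery of the diffusivity.

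%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The coefficients of a partial differential equation (PDE) often describe properties of a medium that can be observed only through their effect on the solution. A standard example is the diffusivity $f>0$ in the boundary value problem
\begin{equation}\label{Eq:PDE}
\begin{cases}
\nabla\cdot(f\nabla u)=s & \text{on } \Ocal,\\
u=0 & \text{on } \partial\Ocal,
\end{cases}
\end{equation}
where the domain $\Ocal\subset\R^d$ and the source $s$ are known. Writing $G(f)$ for the solution, one wishes to estimate $f$ from the data $D_n=\{(Y_i,X_i)\}_{i=1}^n$ given by
\begin{equation}\label{Eq:Obs}
Y_i=G(f)(X_i)+\sigma\xi_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ are uniform on $\Ocal$, the $\xi_i$ are standard normal, and all these variables are independent.

In the Bayesian approach \cite{S10}, $f$ is modelled as a positive transformation of a Gaussian process. Since $G$ is nonlinear, the posterior is not Gaussian, and its behaviour under a fixed ground truth cannot be read off from a formula. Giordano and Nickl \cite{GN20} derived contraction rates by combining the prior rescaling of Monard, Nickl and Paternain \cite{MNP21} with the PDE estimates of Nickl, van de Geer and Wang \cite{NvdGW20}. Giordano \cite[Theorem 1]{G23} extended their result to general base priors that change with $n$, such as truncated Gaussian series. This last theorem is the subject of the present paper.

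The proofs in \cite{GN20,G23} use the testing method of Ghosal, Ghosh and van der Vaart \cite{GGV00}. They bound the prior mass near the truth by the Li--Linde theorem \cite{LL99} and the Gaussian correlation inequality. They then build a sieve by Gaussian isoperimetry, estimate its entropy, obtain tests, and convert the resulting Hellinger rate into an $L^2$-rate. The monograph \cite{N23} follows the same scheme, and tests also underlie the recent extensions \cite{SS26,GS}. Arguments without tests are known in general Bayesian nonparametrics. Those in \cite{Z06,WLP07,KvdV13} treat the ordinary posterior through a covering of the model and a summability or entropy condition. Prior mass at the truth suffices on its own if the likelihood is raised to a power less than one \cite{Z06,BPY19}, but this changes the procedure.

Our proof rests on the following observation. Let $Z$ be the marginal likelihood divided by the likelihood of the truth. The expected posterior density at a parameter $F$, with respect to the prior, equals $E_F[1/Z]$, where $E_F$ is the expectation for data generated by $F$. We bound $Z$ from below by its part over a small ball \emph{centred at $F$}. If that ball has enough prior mass, Jensen's inequality shows that $E_F[Z^{-1/2}]$ is exponentially small when $F$ is far from the truth. The same inequality, applied at the truth, controls the remaining factor $Z^{-1/2}$. Thus a single prior mass bound, valid at the truth and at typical prior draws, does the work of the tests and of the entropy estimate.

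Section~\ref{Sec:Methods} states the theorem and the textbook facts that we use. Section~\ref{Sec:Results} proves three lemmas, on the likelihood, the prior and the PDE, and indicates the origin of their ingredients. Section~\ref{Sec:Discussion} compares the argument with the earlier one, and Appendix~\ref{App:Proof} deduces the theorem from the lemmas. No result of the papers cited above is used in the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Materials and Methods}\label{Sec:Methods}

\subsection{Likelihood, Prior and Posterior}

As in \cite{G23}, the set $\Ocal\subset\R^d$, $d\ge1$, is nonempty, bounded, open and convex with smooth boundary, $s$ is smooth on $\overline\Ocal$, and $\sigma>0$ is known. Function spaces are taken over $\Ocal$. For an integer $\beta$, $C^\beta$ is the separable Banach space of functions with uniformly continuous derivatives up to order $\beta$. The closure of $C_c^\infty$ in the Sobolev space $H^\alpha$ is denoted by $H^\alpha_0$, and
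\[
\|h\|_*:=\sup\Big\{\int_\Ocal h\phi\ :\ \|\phi\|_{H^1}\le1\Big\}
\]
is the norm of the Hilbert space $(H^1)^*$. Constants, including those implicit in $\lesssim$, never depend on $n$. The constants $c,C>0$ may change from line to line.

We write $f=\Phi\circ F$, where the link function $\Phi:\R\to(0,\infty)$ is smooth with $\Phi'>0$. This covers the regular link functions of \cite[Condition 1]{GN20}, which are the ones used in \cite{G23} (see also Remark~\ref{Rem:Link}), as well as $\Phi=\exp$. Set
\[
u_F:=G(\Phi\circ F),\qquad \rho(F,\tilde F):=\|u_F-u_{\tilde F}\|_{L^2},
\]
and let $P_F$ and $E_F$ denote the law of $D_n$ and its expectation when $f=\Phi\circ F$. The ground truth is $f_0=\Phi\circ F_0$.

Fix positive integers $\alpha,\beta$ with $\alpha>\beta+d/2$, and put
\[
\eps:=n^{-\frac{\alpha+1}{2\alpha+2+d}},\qquad N:=n\eps^2=n^{\frac{d}{2\alpha+2+d}}.
\]
For each $n$, let $W_n$ be a centred Gaussian random element of $C^\beta$ with reproducing kernel Hilbert space (RKHS) $\Hn$. The prior $\Pi_n$ for $F$ is the law of $W_n/\sqrt N$, whose RKHS norm is $\sqrt N\|\cdot\|_{\Hn}$. With $l_n(F):=-\sum_{i}[Y_i-u_F(X_i)]^2/(2\sigma^2)$, the posterior is
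\begin{equation}\label{Eq:Post}
d\Pi_n(F|D_n)=\frac{\Lambda(F)}{Z}\,d\Pi_n(F),\qquad
\Lambda(F):=e^{l_n(F)-l_n(F_0)}=\frac{dP_F}{dP_{F_0}},\qquad
Z:=\int\Lambda\,d\Pi_n .
\end{equation}
Since $l_n\le0$, we have $0<Z<\infty$, and the posterior mean $\bar F_n$ exists as a Bochner integral in $C^\beta$. The associated estimator of the diffusivity is $\bar f_n:=\Phi\circ\bar F_n$.

\subsection{Convergence Rates}

\begin{theorem}\label{Theo:Main}
Assume that $\Hn\subseteq H_0^\alpha$, with
\begin{equation}\label{Eq:RKHS}
\|h\|_{H^\alpha}\lesssim\|h\|_{\Hn},\qquad h\in\Hn .
\end{equation}
Let $F_0\in H^\alpha_0$, and assume that there are $F_{0,n}\in\Hn$ with
\begin{equation}\label{Eq:Approx}
\|F_0-F_{0,n}\|_*=O(\eps),\qquad \|F_{0,n}\|_{\Hn}=O(1).
\end{equation}
Then, for $L$ large enough, as $n\to\infty$,
\begin{equation}\label{Eq:Pred}
\Pi_n\big(\|G(f)-G(f_0)\|_{L^2}>L\eps\,\big|\,D_n\big)\to0\quad\text{in $P_{F_0}$-probability}.
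\end{equation}
Suppose also that $\beta\ge2$ and $\inf_\Ocal s>0$, and let $\lambda:=\frac{\alpha+1}{2\alpha+2+d}\cdot\frac{\beta}{\beta+2}$. Then, for $L$ large enough,
\begin{gather}
\Pi_n\big(\|f-f_0\|_{L^2}>Ln^{-\lambda}\,\big|\,D_n\big)\to0\quad\text{in $P_{F_0}$-probability},\label{Eq:Inv}\\
P_{F_0}\big(\|\bar f_n-f_0\|_{L^2}>Ln^{-\lambda}\big)\to0.\label{Eq:Mean}
\end{gather}
\end{theorem}

This contains Theorem 1 of \cite{G23}. The first conclusion is the same as there. The other two are stated in \cite{G23} for some positive exponent, and the value $\lambda'$ obtained in that paper has $\frac{\beta-1}{\beta+1}$ in place of $\frac{\beta}{\beta+2}$. Since $\lambda'<\lambda$, our conclusions also hold with the threshold $n^{-\lambda'}$, with no constant in front.

The statement in \cite{G23} further assumes that $E\|W_n\|_{C^1}$ and $\|F_{0,n}\|_{C^1}$ are bounded. Both conditions follow from the others, the first by \eqref{Eq:Moments} below and the second by Sobolev embedding.

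\subsection{Standard Tools}

Besides the spectral theorem with its min--max principle, and the usual Sobolev extension, embedding and interpolation inequalities, we use the following facts.

\paragraph{Gaussian measures.} Let $\mu$ be a centred Gaussian Borel measure on a separable Banach space, with RKHS $\mathcal H$. If $(\varphi_j)$ is an orthonormal basis of $\mathcal H$ and the $g_j$ are independent standard normals, then $\sum_jg_j\varphi_j$ converges almost surely and has law $\mu$ \cite[Theorem 2.6.10]{GN16}. For a symmetric Borel set $B$ and $h\in\mathcal H$, the Cameron--Martin formula and $\cosh\ge1$ give \cite[Corollary 2.6.18]{GN16}
\begin{equation}\label{Eq:CM}
\mu(h+B)\ge e^{-\|h\|_{\mathcal H}^2/2}\mu(B).
\end{equation}

\paragraph{A Sobolev embedding.} The space $W^{\eta,p}$ embeds in $L^\infty$ when $0<\eta<1$ and $\eta p>d$ \cite[Theorem 8.2]{DPV12}. For $\eta=3/10$ and $p=5d$, this says that every continuous $v$ satisfies
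\begin{equation}\label{Eq:Sob}
\|v\|_\infty\lesssim\|v\|_{L^{5d}(\Ocal)}+\Big\|\frac{v(x)-v(y)}{|x-y|^{1/2}}\Big\|_{L^{5d}(\Ocal\times\Ocal)}.
\end{equation}

\paragraph{The second-order elliptic estimate.} Let $2\le p<\infty$, $z\in L^p$ and $f\in C^1$ with $\inf f>0$. The equation $\nabla\cdot(f\nabla v)=z$ has a unique solution $v\in W^{2,p}\cap H^1_0$, and
\begin{equation}\label{Eq:Ell}
\|v\|_{W^{2,p}}\le C\|z\|_{L^p},
\end{equation}
where $C$ depends only on $\Ocal$, $p$ and upper bounds for $\|f\|_{C^1}$ and $\|1/f\|_\infty$. See \cite[Theorems 9.13 and 9.15]{GT01}. The additional term $\|v\|_{L^p}$ in the former theorem is removed by the inequality $\|v\|_{L^p}\le\delta\|v\|_{W^{2,p}}+C_\delta\|v\|_{L^2}$ and the energy bound $\|v\|_{L^2}\lesssim\|z\|_{L^2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}\label{Sec:Results}

\subsection{Results for the Marginal Likelihood}

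The first lemma is the main step. It holds for any prior and uses nothing about the PDE.

\begin{lemma}\label{Lem:Z}
Let $F\in C^\beta$, and let $B$ be a Borel set with $\Pi_n(B)>0$. Suppose that, for all $\tilde F\in B$, we have $\rho(F,\tilde F)\le\delta$ and $|u_{F_0}|,|u_F|,|u_{\tilde F}|\le U$ on $\Ocal$. Then
\[
E_F\big[Z^{-1/2}\big]\le\Pi_n(B)^{-1/2}\exp\big\{Cn\delta^2-cn\rho(F,F_0)^2\big\},
\]
where $c,C>0$ depend only on $U$, $\sigma$ and $\Ocal$.
\end{lemma}

\begin{proof}
Restrict the integral defining $Z$ to $B$, and apply Jensen's inequality to the convex function $t\mapsto t^{-1/2}$:
\begin{equation}\label{Eq:Jensen}
Z^{-1/2}\le\Pi_n(B)^{-1/2}\int_B\Lambda(\tilde F)^{-1/2}\,\frac{d\Pi_n(\tilde F)}{\Pi_n(B)}.
\end{equation}
Fix $\tilde F\in B$, and put $v=(u_F-u_{F_0})/\sigma$ and $w=(u_{\tilde F}-u_F)/\sigma$. Under $P_F$, the $i$th observation contributes
\[
\tfrac12(\xi_i+v)^2-\tfrac12(\xi_i-w)^2=\xi_i(v+w)+\tfrac12(v^2-w^2)
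\]
to $\log\Lambda(\tilde F)$, with $v$ and $w$ evaluated at $X_i$. Given $X_i$, the corresponding factor of $\Lambda(\tilde F)^{-1/2}$ therefore has expectation
\[
\exp\Big\{\frac{(v+w)^2}{8}-\frac{v^2-w^2}{4}\Big\}
\le e^{w^2-v^2/16}\le e^{-v^2/16}+e^{w^2}-1\le1-cv^2+Cw^2 .
\]
The first inequality uses $(v+w)^2\le\frac32v^2+3w^2$, and the last uses $|v|,|w|\le2U/\sigma$. Now average over $X_i$. Independence and $1+t\le e^t$ give
\[
E_F\big[\Lambda(\tilde F)^{-1/2}\big]\le\exp\big\{Cn\delta^2-cn\rho(F,F_0)^2\big\},
\]
and the claim follows by taking expectations in \eqref{Eq:Jensen}.
\end{proof}

Applying Jensen's inequality on a ball around the truth is the classical way to bound $Z$ from below \cite{GGV00}, and square roots of integrated likelihoods are central to \cite{WLP07}. The change here is that the ball and the expectation are both centred at the variable point $F$.

\subsection{Results for the Rescaled Gaussian Priors}

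For $R>0$, let $S_R=S_{R,n}$ be the set of $F\in C^\beta$ that vanish on $\partial\Ocal$ and satisfy
\begin{equation}\label{Eq:S}
\|F\|_{C^\beta}\le R,\qquad \|F-h\|_*\le R\eps\ \text{ for some $h\in\Hn$ with }\|h\|_{\Hn}\le R .
\end{equation}
It is closed, because balls of $\Hn$ are weakly compact. Sets of this form go back to van der Vaart and van Zanten \cite{vdVvZ08} and are the sieves of \cite{GN20,G23}. What matters for us is that \eqref{Eq:S} is the same condition as the assumption \eqref{Eq:Approx} on the truth. Hence the prior mass bound needed at $F_0$ holds, with the same proof, at every point of $S_R$.

\begin{lemma}\label{Lem:Prior}
Assume \eqref{Eq:RKHS}, and let $n$ be so large that $N\ge5d$.
\begin{enumerate}
\item[(a)] We have $\int\|F\|_{C^\beta}^2\,d\Pi_n(F)\lesssim1$. For every $K>0$ there is $R$, independent of $n$, with $\Pi_n(S_R^c)\le e^{-KN}$.
\item[(b)] For every $R>0$ there is $M$, independent of $n$, such that for all $F\in S_R$,
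\[
\Pi_n\big(\tilde F:\ \|\tilde F\|_{C^\beta}\le M,\ \|\tilde F-F\|_*\le M\eps\big)\ge e^{-MN}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=(\alpha+1)/d$, so that $a>1/2$ and $\eps=N^{-a}$. The inclusion $\Hn\to(H^1)^*$ is compact and injective. By the spectral theorem, $\Hn$ has an orthonormal basis $(\varphi_j)_{j\ge1}$ that is orthogonal in $(H^1)^*$, with $\|\varphi_j\|_*$ nonincreasing. If $\Hn$ is finite-dimensional, we set $\varphi_j=0$ for $j>\dim\Hn$. We claim that
\begin{equation}\label{Eq:Decay}
\|\varphi_j\|_*\lesssim j^{-a}=\eps(N/j)^a .
\end{equation}
Place $\overline\Ocal$ inside an open cube, regarded as a torus $\mathbb T$, and extend $h\in\Hn\subseteq H_0^\alpha$ by zero. This preserves the $H^\alpha$-norm. Also $\|h\|_*\lesssim\|h\|_{H^{-1}(\mathbb T)}$, because there is a bounded extension operator $H^1(\Ocal)\to H^1(\mathbb T)$. If the $(2k-1)^d$ Fourier coefficients of $h$ with indices in $\{-k+1,\dots,k-1\}^d$ vanish, then Parseval's identity and \eqref{Eq:RKHS} give $\|h\|_*\lesssim k^{-\alpha-1}\|h\|_{\Hn}$. By the min--max principle, $\|\varphi_j\|_*\lesssim k^{-\alpha-1}$ whenever $j>(2k-1)^d$. Together with $\|\varphi_1\|_*\lesssim1$, this proves \eqref{Eq:Decay}.

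Represent a prior draw as $V=N^{-1/2}\sum_jg_j\varphi_j$. The series converges in $C^\beta$, so $V$ vanishes on $\partial\Ocal$. Split it into independent parts $V=V_1+V_2$, consisting of the terms with $j\le N$ and $j>N$. By orthogonality and \eqref{Eq:Decay},
\begin{equation}\label{Eq:Split}
\begin{gathered}
\|V_1\|_{\Hn}^2\le\frac1N\sum_{j\le N}g_j^2,\\
\|V_1\|_*^2\lesssim\frac{\eps^2}{N}\sum_{j\le N}(N/j)^{2a}g_j^2,\qquad
\|V_2\|_*^2\lesssim\frac{\eps^2}{N}\sum_{j>N}(N/j)^{2a}g_j^2 .
\end{gathered}
\end{equation}

(a) For a continuous linear functional $\ell$ on $C^\beta$, the variance of $\ell(W_n)$ is
\[
\sum_j\ell(\varphi_j)^2=\sup\{\ell(h)^2:\|h\|_{\Hn}\le1\}.
\]
Since $\alpha$ and $\beta$ are integers, $\alpha-d/2\ge\beta+1/2$, so $H^\alpha$ embeds in the H\"older space $C^{\beta+1/2}$. By \eqref{Eq:RKHS}, the centred normal variables
\[
\partial^\gamma W_n(x),\qquad \frac{\partial^\gamma W_n(x)-\partial^\gamma W_n(y)}{|x-y|^{1/2}},\qquad |\gamma|\le\beta,\quad x\ne y,
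\]
thus have uniformly bounded variances. For real $m\ge5d$, apply \eqref{Eq:Sob} to $\partial^\gamma W_n$, bound the $L^{5d}$-norms by $L^m$-norms, and take the expectation of the $m$th power. Since $E|g_1|^m\le m^{m/2}$, Fubini's theorem gives
\begin{equation}\label{Eq:Moments}
E\|W_n\|_{C^\beta}^m\le(C\sqrt m)^m,\qquad m\ge5d,
\end{equation}
with $C$ independent of $m$. With $m=N$ this reads $E\|V\|_{C^\beta}^N\le C^N$, which implies the first claim.

Next let $\omega_j=\min\{1,(N/j)^{2a}\}$ and $Q=\sum_j\omega_jg_j^2$. Since $2a>1$, we have $\sum_j\omega_j\lesssim N$, and so
\[
Ee^{Q/4}=\prod_j(1-\omega_j/2)^{-1/2}\le e^{\sum_j\omega_j/2}\le e^{CN}.
\]
By \eqref{Eq:Split}, $\|V_1\|_{\Hn}^2+\eps^{-2}\|V_2\|_*^2\lesssim Q/N$. Taking $h=V_1$ in \eqref{Eq:S} and using Markov's inequality, we get
\[
\Pi_n(S_R^c)\le\Pr(\|V\|_{C^\beta}>R)+\Pr(Q>cR^2N)\le(C/R)^N+e^{(C-cR^2/4)N}.
\]
This is at most $e^{-KN}$ when $R$ is large.

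(b) Consider the event that $|g_j|\le(j/N)^a$ for all $j\le J:=\lfloor N\rfloor$. We have $\Pr(|g_1|\le t)\ge t/e$ for $0\le t\le1$, and $N^J/J!\le e^N$. Hence the event has probability at least
\[
e^{-J}(J!/N^J)^a\ge e^{-(1+a)N}.
\]
On this event, \eqref{Eq:Split} gives $\|V_1\|_{C^\beta}\lesssim\|V_1\|_{\Hn}\le1$ and $\|V_1\|_*\lesssim\eps$. For the other part,
\[
E\|V_2\|_{C^\beta}\le E\|V\|_{C^\beta}+CE\|V_1\|_{\Hn}\lesssim1,\qquad E\|V_2\|_*^2\lesssim\eps^2 .
\]
By Markov's inequality, $\|V_2\|_{C^\beta}\lesssim1$ and $\|V_2\|_*\lesssim\eps$ hold together with probability at least $1/2$. By independence, for a suitable $C$ the symmetric set
\[
B_0=\{\tilde F:\|\tilde F\|_{C^\beta}\le C,\ \|\tilde F\|_*\le C\eps\}
\]
has prior mass at least $\frac12e^{-(1+a)N}$. Given $F\in S_R$, take $h$ as in \eqref{Eq:S}. Then $\|h\|_{C^\beta}\lesssim R$, so the set in (b) contains $h+B_0$ once $M$ is large in terms of $R$. Finally, $\Pi_n(h+B_0)\ge e^{-NR^2/2}\Pi_n(B_0)$ by \eqref{Eq:CM}.
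\end{proof}

The devices in this proof are classical. The bound \eqref{Eq:Moments} is the Sobolev form of Kolmogorov's continuity argument, and small ball estimates made one coordinate at a time go back at least to \cite{HSD79}.

\subsection{Results for the Forward Map}

Part (a) of the next lemma is a local form of estimates from \cite{NvdGW20}, and we include the duality proof. Part (b) passes through the inequality \eqref{Eq:Ratio}. An estimate of that type is due to Giordano and Szab\'o \cite[Proposition 3.1]{GS}, who combine duality with the integrating factor of \cite[Lemma 24]{NvdGW20}. We avoid the integrating factor by testing the equation with $(f-f_0)/f_0$, a variant of the test function of Bonito et al.~\cite{BCDPW17}.

\begin{lemma}\label{Lem:PDE}
The following hold for every $R>0$, with constants depending on $R$.
\begin{enumerate}
\item[(a)] If $\|F\|_{C^1},\|\tilde F\|_{C^1}\le R$, then $\|u_F\|_\infty\lesssim1$ and $\rho(F,\tilde F)\lesssim\|F-\tilde F\|_*$.
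\item[(b)] Let $\beta\ge2$ and $\inf_\Ocal s>0$. If $F$ and $F_0$ vanish on $\partial\Ocal$ and $\|F\|_{C^\beta},\|F_0\|_{C^\beta}\le R$, then $\|\Phi\circ F-\Phi\circ F_0\|_{L^2}\lesssim\rho(F,F_0)^{\beta/(\beta+2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=\Phi\circ F$, $\tilde f=\Phi\circ\tilde F$ and $w=u_F-u_{\tilde F}$. Subtracting the weak forms of the two equations gives
\begin{equation}\label{Eq:Weak}
\int_\Ocal f\nabla w\cdot\nabla\phi=-\int_\Ocal(f-\tilde f)\nabla u_{\tilde F}\cdot\nabla\phi,\qquad\phi\in H^1_0 .
\end{equation}
The two parts correspond to two choices of $\phi$.

(a) Let $p=d+2$. By \eqref{Eq:Ell}, $u_F$ and $u_{\tilde F}$ are bounded in $W^{2,p}$, and hence in $C^1$. Let $\phi\in H^2\cap H^1_0$ solve $\nabla\cdot(f\nabla\phi)=w$, so that $\|\phi\|_{H^2}\lesssim\|w\|_{L^2}$. We have $f-\tilde f=(F-\tilde F)\psi$, where $\psi=\int_0^1\Phi'(\tilde F+t(F-\tilde F))\,dt$ is bounded in $C^1$. Then \eqref{Eq:Weak} gives
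\[
\|w\|_{L^2}^2=\int_\Ocal(F-\tilde F)\,\psi\,\nabla u_{\tilde F}\cdot\nabla\phi
\le\|F-\tilde F\|_*\,\|\psi\,\nabla u_{\tilde F}\cdot\nabla\phi\|_{H^1}.
\]
By the product rule, H\"older's inequality and the embeddings $W^{1,p}\subset L^\infty$ and $H^1\subset L^{2p/(p-2)}$, the last norm is at most $C\|u_{\tilde F}\|_{W^{2,p}}\|\phi\|_{H^2}\lesssim\|w\|_{L^2}$. This proves (a).

(b) Take $\tilde F=F_0$ and $\phi=q:=(f-f_0)/f_0$. This function vanishes on $\partial\Ocal$ and is bounded in $C^\beta$. Since $(f-f_0)\nabla q=\frac12f_0\nabla(q^2)$, the right side of \eqref{Eq:Weak} equals
\[
-\frac12\int_\Ocal f_0\nabla u_{F_0}\cdot\nabla(q^2)=\frac12\int_\Ocal sq^2,
\]
by the equation for $u_{F_0}$. Since $w\in H_0^1$, the left side equals $-\int_\Ocal w\,\nabla\cdot(f\nabla q)$. As $\inf_\Ocal s>0$, it follows that
\begin{equation}\label{Eq:Ratio}
\|q\|_{L^2}^2\lesssim\|w\|_{L^2}\|q\|_{H^2}.
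\end{equation}
By interpolation, $\|q\|_{H^2}\lesssim\|q\|_{L^2}^{1-2/\beta}\|q\|_{H^\beta}^{2/\beta}\lesssim\|q\|_{L^2}^{1-2/\beta}$. Hence $\|q\|_{L^2}^{1+2/\beta}\lesssim\|w\|_{L^2}$, and (b) follows because $f-f_0=f_0q$.
\end{proof}

The proof of (a) shows that $F\mapsto u_F$ is continuous into $L^2$ and locally bounded in $C^1$. It is therefore continuous for the supremum norm, which gives the joint measurability implicit in \eqref{Eq:Post}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{Sec:Discussion}

The three lemmas above and the short deduction in Appendix~\ref{App:Proof} make up the whole proof, including the PDE estimates that \cite{GN20,G23} quote from \cite{NvdGW20}. Table~\ref{Tab:Compare} shows what takes the place of each ingredient of the earlier argument.

\begin{table}[ht]
\centering
\caption{Ingredients of the earlier proof and their replacements.}
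\label{Tab:Compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.48\textwidth}p{0.44\textwidth}}
\hline
In \cite{GN20,G23} & Here\\
\hline
Entropy of the sieve, existence of tests, lower bound for $Z$, comparison of Hellinger, Kullback--Leibler and $L^2$ distances & Lemma~\ref{Lem:Z}\\
Entropy of Sobolev balls and the Li--Linde theorem & Parseval's identity and a product of one-dimensional probabilities\\
Gaussian correlation inequality & Independence of $V_1$ and $V_2$\\
Gaussian isoperimetry and concentration & Markov's inequality with explicit moments\\
$H^{\beta+1}$-regularity of solutions and a weighted stability estimate & The test function $(f-f_0)/f_0$\\
A separate uniform integrability argument for the posterior mean & The weight $1+\|F\|_\infty$ in Step I below\\
\hline
\end{tabular}
\end{table}

The size of the model is still controlled, since by a volume argument the uniform mass bound in Lemma~\ref{Lem:Prior}(b) implies an entropy bound for $S_R$. The saving is that the mass bound is needed at the truth in any case, and Lemma~\ref{Lem:Z} uses it directly.

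The proof of \eqref{Eq:Pred} depends on the PDE only through Lemma~\ref{Lem:PDE}(a), so it applies to any measurable forward map with those two properties. We do not claim that the exponent $\lambda$ in \eqref{Eq:Inv} and \eqref{Eq:Mean} is optimal. As in \cite{G23}, the prior is tuned to $\alpha$; procedures that adapt to unknown smoothness are studied in \cite{GS}.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{Theo:Main}}\label{App:Proof}

Throughout, $n$ is large. By \eqref{Eq:Approx} and the embedding $H^\alpha_0\subset C^\beta$, there is $R_0$, independent of $n$, with $F_0\in S_{R_0}$.

\paragraph{Step I: the rate in prediction risk.}
Let $R\ge R_0$ and $F\in S_R$, and apply Lemma~\ref{Lem:Z} with $B$ equal to the set in Lemma~\ref{Lem:Prior}(b). By Lemma~\ref{Lem:PDE}(a), we may take $U\lesssim1$ and $\delta\lesssim\eps$, with constants depending on $R$ but not on $F$. Since $n\eps^2=N$, there are $c_R,C_R>0$ such that
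\begin{equation}\label{Eq:Key}
E_F\big[Z^{-1/2}\big]\le\exp\big\{C_RN-c_Rn\rho(F,F_0)^2\big\},\qquad F\in S_R .
\end{equation}

We first use \eqref{Eq:Key} with $F=F_0$ and $R=R_0$. Put $A=2C_{R_0}+2$ and $\Omega_n=\{Z\ge e^{-AN}\}$. By Markov's inequality,
\[
P_{F_0}(\Omega_n^c)\le e^{-AN/2}E_{F_0}\big[Z^{-1/2}\big]\le e^{-N}.
\]
By Lemma~\ref{Lem:Prior}(a), we can fix $R\ge R_0$ with $\Pi_n(S_R^c)\le e^{-2(A+1)N}$. Then fix $L$ with $c_RL^2\ge C_R+A/2+1$, and define
\[
T_n=\{F\in S_R:\rho(F,F_0)\le L\eps\},\qquad
\Delta_n=\int_{T_n^c}(1+\|F\|_\infty)\,d\Pi_n(F|D_n).
\]
By \eqref{Eq:Post} and Fubini's theorem,
\[
E_{F_0}\big[1_{\Omega_n}\Delta_n\big]=\int_{T_n^c}(1+\|F\|_\infty)\,E_F\big[1_{\Omega_n}/Z\big]\,d\Pi_n(F).
\]
On $S_R^c$ we use $1_{\Omega_n}/Z\le e^{AN}$. By the Cauchy--Schwarz inequality and Lemma~\ref{Lem:Prior}(a), this part of the integral is at most
\[
Ce^{AN}\Pi_n(S_R^c)^{1/2}\le Ce^{-N}.
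\]
On $S_R\setminus T_n$ we use $1_{\Omega_n}/Z\le e^{AN/2}Z^{-1/2}$. By \eqref{Eq:Key}, this part is at most
\[
(1+R)\exp\big\{(A/2+C_R-c_RL^2)N\big\}\le(1+R)e^{-N}.
\]
Together with the bound on $P_{F_0}(\Omega_n^c)$, Markov's inequality now gives
\begin{equation}\label{Eq:Delta}
P_{F_0}\big(\Delta_n>e^{-N/2}\big)\lesssim e^{-N/2}\to0 .
\end{equation}
Since $\Pi_n(T_n^c|D_n)\le\Delta_n$, this proves \eqref{Eq:Pred}.

\paragraph{Step II: the diffusivity and the posterior mean.}
Let $\beta\ge2$ and $\inf_\Ocal s>0$. By Lemma~\ref{Lem:PDE}(b),
\begin{equation}\label{Eq:OnT}
\|\Phi\circ F-f_0\|_{L^2}\lesssim\eps^{\beta/(\beta+2)}=n^{-\lambda},\qquad F\in T_n .
\end{equation}
So \eqref{Eq:Delta} also proves \eqref{Eq:Inv}, with a possibly larger $L$.

Since $\Phi'$ has a positive minimum on $[-R,R]$, \eqref{Eq:OnT} gives $\|F-F_0\|_{L^2}\lesssim n^{-\lambda}$ on $T_n$. Splitting the integral defining $\bar F_n$ over $T_n$ and $T_n^c$, we obtain
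\[
\|\bar F_n-F_0\|_{L^2}\lesssim n^{-\lambda}+\Delta_n,\qquad\|\bar F_n\|_\infty\le R+\Delta_n .
\]
As $N$ is a positive power of $n$, \eqref{Eq:Delta} shows that $\Delta_n\le n^{-\lambda}\le1$ with probability tending to one. On that event $\|\bar f_n-f_0\|_{L^2}\lesssim n^{-\lambda}$, because $\Phi$ is Lipschitz on $[-R-1,R+1]$. This proves \eqref{Eq:Mean}. \qed

\begin{remark}\label{Rem:Link}
The description of regular link functions in \cite{G23} asks that $\Phi$ be strictly increasing, without repeating the condition $\Phi'>0$ from \cite{GN20}. We used that condition only for \eqref{Eq:Mean}. If $\Phi'$ is allowed to vanish, \eqref{Eq:Mean} still holds with $\lambda/2$ in place of $\lambda$. Since \cite[Theorem 1]{G23} asserts only some positive exponent, it follows under this reading too.

To see this, let $\delta=n^{-\lambda/2}$, and let $r_x(t)$ be the distance from $t$ to the interval
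\[
\{y\in[-R,R]:|\Phi(y)-f_0(x)|\le\delta\},
\]
which contains $F_0(x)$. Then $r_x(F(x))\le2R|\Phi(F(x))-f_0(x)|/\delta$ for $F\in T_n$, and $r_x(F(x))\le R+\|F\|_\infty$ for all $F$. Since $r_x$ is convex, Jensen's inequality and \eqref{Eq:OnT} bound the $L^2$-norm of $x\mapsto r_x(\bar F_n(x))$ by $C(n^{-\lambda}/\delta+\Delta_n)$. On the event $\{\Delta_n\le n^{-\lambda}\}$ we have $|\bar f_n(x)-f_0(x)|\le\delta+Cr_x(\bar F_n(x))$, and hence $\|\bar f_n-f_0\|_{L^2}\lesssim n^{-\lambda/2}$.
\end{remark}

\end{document}
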